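\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Up}{\Upsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Master Equations with Two-Scale Monotonicity]{Mean Field Games Master Equations with Lasry--Lions Monotonicity at Small Scales and Displacement Monotonicity at Large Scales}
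\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasry--Lions monotonicity and displacement monotonicity each yield global classical solutions of the master equation, but a sum of data of the two types can have several equilibria. We prove that the two conditions can be added when they act at separated scales. Our data are smooth. They are the sum of a Lasry--Lions monotone part, periodic with period $\e$, and a displacement monotone part. The Hamiltonian of the second part may be non-separable, but it involves only the momenta of the non-oscillating directions. Neither part is assumed to be small. For each time horizon, the master equation is globally well-posed once $\e$ is small enough, provided that the idiosyncratic noise has variance at least $\e$ per unit time. The intensity of the common noise is arbitrary.
\end{abstract}

\maketitle

\section{Introduction}

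Fix a time horizon $T>0$, and let $\sigma>0$ and $\beta\ge0$ be the intensities of the idiosyncratic and of the common noise. A mean field game on $\R^d$ is determined by a Hamiltonian and a terminal cost,
\[
H:\R^d\times\cP_2(\R^d)\times\R^d\to\R,\qquad G:\R^d\times\cP_2(\R^d)\to\R .
\]
Its equilibrium cost $V(t,x,\mu)$ is described by the master equation
\begin{equation}\label{master}
-\pa_tV-\tfrac{\sigma^2+\beta^2}{2}\tr(\pa_{xx}V)+H(x,\mu,\pa_xV)-\mathcal NV=0,\qquad V(T,\cdot,\cdot)=G,
\end{equation}
where
\begin{align*}
\mathcal NV:={}&\int\Big[\tfrac{\sigma^2+\beta^2}2\tr(\pa_{\tilde x\mu}V)+\beta^2\tr(\pa_{x\mu}V)-\pa_\mu V\cdot\pa_pH\big(\tilde x,\mu,\pa_xV(t,\tilde x,\mu)\big)\Big]\mu(d\tilde x)\\
&+\tfrac{\beta^2}{2}\iint\tr(\pa_{\mu\mu}V)\,\mu(d\tilde x)\mu(d\bar x).
\end{align*}

Mean field games go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, and the master equation is due to Lions. Its global theory has two main branches. The first treats separable Hamiltonians $H_0(x,p)-F(x,\mu)$ with \emph{Lasry--Lions monotone} $F$ and $G$ (cf. \cite{CDLL,CD,CCD}). It allows an arbitrary landscape in $x$, but the interaction has to be repulsive. The second treats \emph{displacement monotone} data. This condition appears in Ahuja \cite{Ahuja}. Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} extended it to non-separable Hamiltonians and proved that it makes \eqref{master} globally well-posed; see also \cite{BMM}. It allows attraction, but it forces the costs to be convex in $x$.

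Other sufficient conditions were found in \cite{BM,GrM,MZ}, and quantitatively limited violations of monotonicity are allowed in \cite{CJR,CiP}. The two basic conditions are nevertheless treated as alternatives, including in recent work such as \cite{JM,LLMS}. There is a good reason for this: they cannot be added. Even a periodic potential, which is trivially Lasry--Lions monotone, can destroy uniqueness when it is added to a displacement monotone cost (Proposition \ref{prop:counter}).

Our main contribution is to show that the two conditions \emph{can} be added if they act at separated scales. Let $0\le k\le d$, write $x=(x',x'')\in\R^k\times\R^{d-k}$, and split $p$ in the same way. Let $\mu^\e$ be the image of $\mu$ under $x\mapsto x'/\e$, and put $\kappa:=\sigma^2/\e$. We consider
\begin{equation}\label{data}
\begin{aligned}
H(x,\mu,p)&=\kappa^2\Big[H_0\Big(\frac{x'}\e,\frac{p'}\kappa\Big)-F_0\Big(\frac{x'}\e,\mu^\e\Big)\Big]+H_1(x,\mu,p''),\\
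G(x,\mu)&=\sigma^2G_0\Big(\frac{x'}\e,\mu^\e\Big)+G_1(x,\mu).
\end{aligned}
\end{equation}
Here $(H_0,F_0,G_0)$ is a Lasry--Lions monotone game on the torus, and $(H_1,G_1)$ is displacement monotone. The powers of $\kappa$ and $\sigma$ are those for which the periodic game and the noise have equal strength at the scale $\e$. Under the smoothness, growth and convexity conditions of Assumption \ref{ass:reg}, Theorem \ref{thm:main} states that \emph{there is $\e_0>0$, depending on $T$ and on the five functions in \eqref{data}, such that \eqref{master} is well-posed on $[0,T]$ for all $\e\le\e_0$, $\sigma^2\ge\e$ and $\beta\ge0$.}

The case to keep in mind is $k=d$ and $\sigma^2=\e$, in which
\begin{equation}\label{model}
H(x,\mu,p)=H_0(x/\e,p)-F_0(x/\e,\mu^\e)-F_1(x,\mu).
\end{equation}
Here the noise is small, while the repulsion $F_0$, the attraction $F_1$ and the horizon have arbitrary size. To our knowledge the result is new even for $F_0=0$, where it says that displacement monotone couplings give well-posedness in every sufficiently fine periodic medium. The theorem also covers the scaling $\sigma=1$, for instance $H=\frac12|p|^2-\e^{-2}F_0(x/\e,\mu^\e)-F_1(x,\mu)$. Up to technical assumptions, the two known theories are its extreme cases: $k=0$ gives the main theorem of \cite{GMMZ}, and $k=d$, $H_1=G_1=0$ gives the Lasry--Lions theorem on the torus for every horizon.

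The proof starts from a computation of \cite{GMMZ}. If $X$ is the equilibrium state and $\delta X$ is its first variation, the two notions of monotonicity correspond to the two quantities
\[
I(t):=\E\big\la\tE[\pa_{x\mu}V\,\delta\tilde X_t],\delta X_t\big\ra\qquad\text{and}\qquad I(t)+\E\la\pa_{xx}V\,\delta X_t,\delta X_t\ra .
\]
For the data \eqref{data}, neither quantity has a derivative of definite sign. We use instead
\begin{equation}\label{lyap}
I(t)+\E\la A_t\eta_t,\eta_t\ra .
\end{equation}
The matrix $A$ is the Hessian of the value with respect to a translation of the large scale data, the periodic medium being held fixed. The process $\eta$ is an \emph{effective displacement}. It need not be close to $\delta X$, but it has nearly the same effect on slowly varying observables. In the derivative of \eqref{lyap}, the small scale data appear through their Lasry--Lions form evaluated at $\delta X$. The large scale data appear, up to small errors, through their displacement form evaluated at $\eta$. The dissipation absorbs the errors. This gives a semi-monotonicity estimate for $V$ which is uniform in $\e$, $\sigma$ and $\beta$. We then conclude by the principle, established in \cite{GMMZ}, that such an estimate implies global well-posedness.

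The use of a slow variable and of correctors comes from periodic homogenization \cite{BLP}, and the idea that an oscillating equation is regular at large scales goes back to Avellaneda--Lin \cite{AL}. Homogenization of mean field game systems is studied in \cite{CDM,LS}, and that of scalar Hamilton--Jacobi equations for infinitely many particles in \cite{DEHZ,Park}. Here the medium seen by a player is produced by the equilibrium itself. It is random, and we know nothing about its behavior in time. For this reason we use neither a cell problem nor an effective Hamiltonian.

The result has limitations. The threshold $\e_0$ depends on $T$, the small scale structure is periodic, and $H_1$ may not depend on $p'$. We do not study the limit $\e\to0$, and we do not try to minimize the smoothness of the data.

Section \ref{sec:prel} fixes the notation and states the results we take from \cite{GMMZ}. Section \ref{sec:ass} contains the assumptions, examples and a counterexample. Section \ref{sec:lin} treats linear equations in a periodic medium. In Section \ref{sec:conv} we show that the value is almost convex at large scales, and in Section \ref{sec:semi} we prove the semi-monotonicity of $V$. The main theorem is proved in Section \ref{sec:global}.

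\section{Preliminaries}\label{sec:prel}

\subsection{The probability space and notation}
We work on a product space $\Omega_0\times\Omega_1$. The first factor carries a $d$-dimensional Brownian motion $B^0$ and its filtration $\{\cF^0_t\}$. The second carries a $d$-dimensional Brownian motion $B$ and the filtration $\{\cF^1_t\}$ generated by $B$ and an independent atomless $\sigma$-field $\cF^1_0$. Let $\cF_t:=\cF^0_t\otimes\cF^1_t$ and $\E_t:=\E[\,\cdot\,|\cF_t]$. We write $\E^1$ for the expectation in $\omega^1$ with $\omega^0$ frozen. A tilde denotes a conditionally independent copy given $\omega^0$, and $\tE$ integrates this copy only.

We use operator norms for matrices, and $\|\cdot\|$ is the supremum norm in the space variables. A function of Euclidean variables and of a measure is \emph{smooth} if all its iterated Euclidean and Wasserstein derivatives exist and are jointly continuous. For such a function $\Phi$, the field $\tilde x\mapsto\pa_\mu\Phi(\mu,\tilde x)$ is a gradient \cite[Lemma 2.1]{GMMZ}. By ``derivatives'' we always mean derivatives of positive order.

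\subsection{The two notions of monotonicity}
We use the differential forms of the two conditions; see \cite[Remark 2.4 and Definition 3.4]{GMMZ}.

\begin{defn}\label{def:mon}
The inequalities below are required for all square integrable $\xi,\eta$ on $\Omega_1$, with $\mu$ the law of $\xi$.

(i) $G$ is \emph{Lasry--Lions monotone} if $\E\la\tE[\pa_{x\mu}G(\xi,\mu,\tilde\xi)\tilde\eta],\eta\ra\ge0$.

(ii) $G$ is \emph{displacement monotone} if $\E\la\tE[\pa_{x\mu}G(\xi,\mu,\tilde\xi)\tilde\eta]+\pa_{xx}G(\xi,\mu)\eta,\eta\ra\ge0$.

(iii) $H_1(x,\mu,p'')$ is \emph{displacement monotone} if, for every bounded Lipschitz map $\varphi\in C^1(\R^d;\R^{d-k})$,
\begin{equation}\label{dispH}
\E\big\la\tE[\pa_{x\mu}H_1\,\tilde\eta]+\pa_{xx}H_1\,\eta,\eta\big\ra+\tfrac14\E\big|(\pa_{p''p''}H_1)^{-1/2}\tE[\pa_{p''\mu}H_1\,\tilde\eta]\big|^2\le0,
\end{equation}
where the derivatives are evaluated at $(\xi,\mu,\tilde\xi,\varphi(\xi))$.
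\end{defn}

If $k=d$, the last term of \eqref{dispH} is absent, and (iii) means that $-H_1$ satisfies (ii). By \cite[Lemma 2.6]{GMMZ}, (ii) implies $\pa_{xx}G\ge0$. Taking $\varphi$ constant, we see that (iii) implies $\pa_{xx}H_1\le0$.

\subsection{Known results on the master equation}
In this subsection $H$ and $G$ are smooth and $|\pa_xH|\le C(1+|p|)$. The derivatives of $G$ are bounded. When $p$ ranges in a bounded set, the derivatives of $H$ are bounded and $\pa_{pp}H$ is uniformly positive. No monotonicity is assumed.

We call a classical solution $V$ of \eqref{master} on $[t_0,T]$ \emph{regular} if it has the regularity required in \cite[Theorem 4.1]{GMMZ}. That is, $V$, $\pa_xV$, $\pa_{xx}V$, $\pa_\mu V$ and $\pa_{x\mu}V$ are twice differentiable in the state and measure variables, and these derivatives are bounded and continuous in all variables.

Let $V$ be regular, and let $\xi,\zeta$ be square integrable and $\cF^1_{t_0}$-measurable. Define $X$ and $\delta X$ by $X_{t_0}=\xi$, $\delta X_{t_0}=\zeta$ and
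\begin{equation}\label{flow}
\begin{aligned}
dX_t&=-H_p\,dt+\sigma\,dB_t+\beta\,dB^0_t,\qquad\mu_t:=\text{law of $X_t$ given }\cF^0_t,\\
\tfrac d{dt}\delta X_t&=-(H_{px}+H_{pp}\pa_{xx}V)\delta X_t-H_{pp}\Up_t-\Gamma_t,\\
\Up_t&:=\tE[\pa_{x\mu}V\,\delta\tilde X_t],\qquad\Gamma_t:=\tE[H_{p\mu}\,\delta\tilde X_t],\qquad I(t):=\E\la\Up_t,\delta X_t\ra .
\end{aligned}
\end{equation}
Subscripts of $H$ denote derivatives. All functions are evaluated at $(t,X_t,\mu_t,\tilde X_t)$ and $p=\pa_xV(t,X_t,\mu_t)$.

The following results are proved in \cite{GMMZ} for $\sigma=1$. The general case follows by rescaling $x$.

\begin{prop}[\cite{GMMZ}]\label{prop:known}
{\rm(i) [Proposition 6.1]} Let $(\mu_s)$ be an $\{\cF^0_s\}$-progressively measurable flow with bounded expected second moments. Put $X^\circ_s:=x+\sigma(B_s-B_t)+\beta(B^0_s-B^0_t)$. The BSDE
\[
Y_r=G(X^\circ_T,\mu_T)-\int_r^TH(X^\circ_s,\mu_s,Z_s)\,ds-\int_r^T\sigma Z_s\cdot dB_s-\int_r^TZ^0_s\cdot dB^0_s
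\]
has a unique solution on $[t,T]$ with bounded $Z$. The first two $x$-derivatives of $u(t,x):=Y_t$ are bounded independently of the flow, and $Z_s=\pa_xu(s,X^\circ_s)$.

{\rm(ii) [Proof of Theorem 4.1]} If $V$ is regular, then
\begin{equation}\label{Idot}
\dot I(t)=\E\Big[-\la H_{pp}\Up_t,\Up_t\ra-\la\Gamma_t,\Up_t-\pa_{xx}V\delta X_t\ra+\la\tE[H_{x\mu}\delta\tilde X_t],\delta X_t\ra\Big].
\end{equation}

{\rm(iii) [Proposition 5.2]} Suppose that $V$ is regular on $[t_0,T]$ and that, for all $t\in[t_0,T]$ and all square integrable $\xi,\zeta$ on $\Omega_1$, with $\mu$ the law of $\xi$,
\begin{equation}\label{semi}
\E\big\la\tE[\pa_{x\mu}V(t,\xi,\mu,\tilde\xi)\tilde\zeta],\zeta\big\ra\ge-\lambda(\E|\zeta|)^2 .
\end{equation}
Then $V$ and $\pa_xV$ are $W_1$-Lipschitz in $\mu$. The constant depends only on $\lambda$, $T$, $\|\pa_xV\|$, $\|\pa_{xx}V\|$ and the data.

{\rm(iv) [Proposition 6.2]} There is $\delta>0$ such that, on $[T-\delta,T]$, the mean field game system is well-posed and \eqref{master} has a unique classical solution, which is regular. For this it suffices that $G$ has the regularity of a time slice of a regular solution. The number $\delta$ depends on $G$ only through $\|\pa_xG\|$, $\|\pa_{xx}G\|$ and the $W_2$-Lipschitz constants of $G$ and $\pa_xG$.
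\end{prop}

By the mean field game system we mean the forward-backward McKean--Vlasov SDE of \cite[Section 2.4]{GMMZ}.

\section{The two-scale monotonicity of the data}\label{sec:ass}

From now on $H$ and $G$ are given by \eqref{data}.

\begin{assum}\label{ass:reg}
The five functions in \eqref{data} are smooth, and the following hold for some $L\ge1$.

(i) $H_0(y,q)$, $F_0(y,\nu)$ and $G_0(y,\nu)$ are $\Z^k$-periodic in $y$. They depend on $\nu\in\cP_2(\R^k)$ only through its projection on $\R^k/\Z^k$.

(ii) Each derivative of $F_0$, $G_0$ and $G_1$ is bounded.

(iii) $L^{-1}I\le\pa_{qq}H_0\le LI$ and $|\pa_yH_0(y,q)|\le L(1+|q|)$.

(iv) $|\pa_xH_1(x,\mu,p'')|\le L(1+|p''|)$. When $p''$ ranges in a bounded set, each derivative of $H_1$ is bounded and $\pa_{p''p''}H_1$ is uniformly positive.
\end{assum}

\begin{assum}\label{ass:mon}
(i) $F_0$ and $G_0$ are Lasry--Lions monotone.

(ii) $H_1$ and $G_1$ are displacement monotone.
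\end{assum}

Under Assumption \ref{ass:reg}, Proposition \ref{prop:known} applies to $(H,G)$ for each fixed $\e$ and $\sigma$. Except in Proposition \ref{prop:counter}, we assume that $0<\e\le1$ and $\sigma^2\ge\e$. We introduce the time needed to diffuse across a period, and an intermediate time:
\begin{equation}\label{scales}
\tau:=\e^2/\sigma^2,\qquad h:=\e^{-1/3}\tau .\qquad\text{Thus}\quad\kappa\ge1,\quad\kappa\tau=\e,\quad\tau\le\e,\quad\tau\le h\le\e^{2/3}.
\end{equation}
A constant is \emph{universal} if it depends only on $d$, $T$, $H_0$, $F_0$, $G_0$, $H_1$ and $G_1$. In particular it does not depend on $\e$, $\sigma$ or $\beta$.

\begin{rem}
(i) Let $d=k=1$ and $\sigma^2=\e$. The Hamiltonian
\[
\tfrac12p^2-W\Big(\frac x\e\Big)-a\int\cos\frac{2\pi(x-\tilde x)}\e\,\mu(d\tilde x)-\int\phi(x-\tilde x)\,\mu(d\tilde x)
\]
is admissible for every smooth periodic $W$, every $a\ge0$, and every smooth even convex $\phi$ with bounded derivatives (cf. \cite[Remark 2.5]{GMMZ}). The players wish to stay together, but to be out of phase. An admissible non-separable term, with $d=2$ and $k=1$, is
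\[
H_1=\tfrac12|p''|^2+p''\int\tanh\tilde x'\,\mu(d\tilde x)-\log\cosh x'.
\]

(ii) In general the total coupling $F_0(x/\e,\mu^\e)+F_1(x,\mu)$ in \eqref{model} is monotone in neither sense. If $F_0$ is not constant in $y$, the coupling is not convex in $x$ for small $\e$. If the coupling is Lasry--Lions monotone along a sequence $\e\to0$, then so is $F_1$. To see this, test the integral form of the condition with measures carried by $\e\Z^d$, for which the contribution of $F_0$ vanishes.
\end{rem}

The next example shows that neither restriction on the parameters can simply be removed. For $\e=1$ it satisfies $\sigma^2\ge\e$, so the smallness of $\e$ is needed. For small $\e$ it shows that some lower bound on the noise is needed.

\begin{prop}\label{prop:counter}
Let $d=k=1$, $T=1$, $\beta=0$, $H_0=q^2/2$, $F_0=H_1=0$, and
\[
G_0(y)=a\cos(2\pi y),\qquad G_1(x,\mu)=9\log\cosh x-9\tanh x\int\tanh\,d\mu .
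\]
Assumptions \ref{ass:reg} and \ref{ass:mon} hold. If $a$ is large enough, then for every $\sigma=\e\in(0,1]$ the game started from $\delta_0$ has at least three equilibria.
\end{prop}

\begin{proof}
With $s:=\cosh^{-2}\xi\in(0,1]$, the form in Definition \ref{def:mon}(ii) equals $9\E[s\eta^2]-9(\E[s\eta])^2\ge0$. The other assumptions are clear.

By the Hopf--Cole transform, the optimal terminal law for a terminal cost $g$ has density proportional to $\exp(-\sigma^{-2}(x^2/2+g(x)))$. Put $x=\e y$ and $m=\int\tanh\,d\mu_T$. The equilibria correspond to the fixed points of
\[
\Phi(m):=\frac{\int\tanh(\e y)\,e^{9m\e^{-2}\tanh(\e y)}\nu(dy)}{\int e^{9m\e^{-2}\tanh(\e y)}\nu(dy)},\qquad\nu(dy)\propto e^{-\frac{y^2}2-9\e^{-2}\log\cosh(\e y)-a\cos(2\pi y)}dy,
\]
where $\nu$ is a probability measure. The function $\Phi$ is odd, $|\Phi|<1$, and
\[
\Phi'(0)=9\int\e^{-2}\tanh^2(\e y)\,\nu(dy)\ge9\int\tanh^2y\,\nu(dy).
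\]
Since $0\le\e^{-2}\log\cosh(\e y)\le y^2/2$, comparison with the interval $[0.45,0.55]$ shows that $\nu([-0.4,0.4])\to0$ as $a\to\infty$, uniformly in $\e$. As $9\tanh^2(0.4)>1$, we get $\Phi'(0)>1$ for large $a$. Hence $\Phi$ has at least three fixed points.
\end{proof}

\section{The linear equations in a periodic medium}\label{sec:lin}

We add a parameter $\theta\in\R^d$, which will later translate the large scale data. A function $w(x,\theta)$ on $\R^d\times\R^d$ is called \emph{covariant} if it is smooth, each of its derivatives is bounded, and
\[
w(x+\e j,\theta)=w(x,\theta+\e j)\qquad\text{for all }j\in\Z^d .
\]
Such a function depends on the slow variable $x+\theta$ and, periodically, on $x/\e$. We set
\begin{gather*}
[w]_1:=\|\pa_xw\|+\|\pa_\theta w\|,\qquad[w]_2:=[w]_1+[\pa_\theta w]_1,\\
\osc w:=\sup\big\{|w(x,\theta)-w(\bar x,\bar\theta)|:\ x+\theta=\bar x+\bar\theta\big\}.
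\end{gather*}
Note that $[w]_2$ does not involve $\pa_{xx}w$. For each $z$ the function $x\mapsto w(x,z-x)$ is $\e\Z^d$-periodic, and so
\begin{equation}\label{osc}
\osc w\le\sqrt d\,\e\,[w]_1,\qquad|w(x,\theta)-w(\bar x,\theta)|\le\osc w+\|\pa_\theta w\|\,|x-\bar x|.
\end{equation}

In this section $b(t,x,\theta)$ is an $\{\cF^0_t\}$-progressively measurable covariant vector field with
\begin{equation}\label{K0}
|b|\le K_0\kappa .
\end{equation}
Its derivatives are bounded by deterministic constants, which enter our estimates only when we say so. Let $X=X^{t,x,\theta}$ solve
\begin{equation}\label{sde}
dX_s=-b(s,X_s,\theta)\,ds+\sigma\,dB_s+\beta\,dB^0_s,\qquad X_t=x,
\end{equation}
and define
\[
S_{t,s}w(x,\theta):=\E^1\big[w(X^{t,x,\theta}_s,\theta)\big].
\]
The operator $S_{t,s}$ is $\cF^0_s$-measurable and preserves covariance.

The first two lemmas hold for each fixed $\omega^0$. The change of variables $x\mapsto x-\beta B^0_t$ preserves covariance, \eqref{K0} and all our norms. We therefore take $\beta=0$ in their proofs. The first lemma says that the slow gradient controls the full gradient.

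\begin{lem}\label{lem:mix}
Let $w$ and $f(r)$ be covariant, with $f$ bounded, and let $W(t):=S_{t,s}w+\int_t^sS_{t,r}f(r)\,dr$. There are $C_0,c_0>0$, depending only on $d$ and $K_0$, such that
\[
\|\pa_xW(t)\|\le C_0\Big(\sup_{t\le r\le s}\big(\|\pa_\theta W(r)\|+\|f(r)\|\big)+e^{-c_0(s-t)/\tau}\|\pa_xw\|\Big).
\]
\end{lem}

\begin{proof}
Denote the supremum by $\ell$. For fixed $\theta$ we have
\begin{equation}\label{kolm}
-\pa_tW-\tfrac{\sigma^2}2\Delta_xW+b\cdot\pa_xW=f .
\end{equation}
By \eqref{scales}, in the variables $(t/\tau,x/\e)$ this is a heat equation with a drift bounded by $K_0$ and a source bounded by $\e\|f\|$. Hence the following classical facts hold, with constants depending only on $d$ and $K_0$.
\begin{enumerate}
\item[(a)] If $t+\tau\le s$ and $a\in\R$, the interior estimate \cite[Chapter VII]{Lieb} gives
\[
|\pa_xW(t,x,\theta)|\le C\Big(\e^{-1}\sup_{t\le r\le t+\tau,\ |\bar x-x|\le\e}|W(r,\bar x,\theta)-a|+\sup_{r}\|f(r)\|\Big).
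\]
\item[(b)] If $s-t\le\tau$, Duhamel's formula gives $\|\pa_xW(t)\|\le C(\|\pa_xw\|+\sup_r\|f(r)\|)$.
\item[(c)] By the Gaussian lower bound \cite{Aronson}, the law of $X^{t,x,\theta}_{t+\tau}$ modulo $\e\Z^d$ dominates $c$ times the uniform law, for some $c\in(0,1)$.
\item[(d)] $\E^1|X^{t,x,\theta}_r-x|^2\le C\e^2\big(1+(r-t)/\tau\big)^2$.
\end{enumerate}
By (b) we may assume that $t+\tau\le s$. Let $t\le r\le s-\tau$ and $z:=x+\theta$. By (d),
\[
\big|W(r,x,\theta)-\E^1W(r+\tau,X_{r+\tau},z-X_{r+\tau})\big|\le C\e\ell,\qquad X=X^{r,x,\theta}.
\]
The function under the expectation is periodic in $X_{r+\tau}$, and it depends on $(x,\theta)$ only through $z$. So (c) gives
\[
\osc W(r)\le(1-c)\osc W(r+\tau)+C\e\ell .
\]
We iterate until we reach the interval $(s-\tau,s]$, where we use (b) and \eqref{osc}. This yields
\[
\osc W(t+\tau)\le C\e\big(\ell+e^{-c_0(s-t)/\tau}\|\pa_xw\|\big).
\]
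Now take $a:=W(t+\tau,x,\theta)$. By \eqref{osc} and (d), $|W-a|\le\osc W(t+\tau)+C\e\ell$ on the cylinder in (a). The lemma follows.
\end{proof}

For $t\le T-h$, define the matrix fields
\begin{equation}\label{J}
\hat J_{ij}(t,x,\theta):=\pa_{x_i}\E^1\big[(X^{t,x,\theta}_{t+h})_j\big],\qquad J(t,x,\theta):=\E_t\hat J(t,x,\theta).
\end{equation}
For $t>T-h$, set $\hat J=J=0$. These fields play the role of the matrix $I+\nabla\chi$ of periodic homogenization, where $\chi$ is the corrector.

\begin{lem}\label{lem:path}
Assume that $\|\pa_\theta b\|\le K_1$ on $[t,s]$, and let $w$ be covariant. The following hold, with $C$ depending only on $d$, $T$, $K_0$, $K_1$, and with $C_0$, $c_0$ depending only on $d$, $K_0$.

{\rm(i)} With $\Lambda:=e^{C_0K_1(s-t)}\big(\|\pa_\theta w\|+C_0K_1\tau\|\pa_xw\|\big)$,
\[
\|\pa_\theta S_{t,s}w\|\le\Lambda,\qquad\|\pa_xS_{t,s}w\|\le C_0\big(\Lambda+e^{-c_0(s-t)/\tau}\|\pa_xw\|\big).
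\]
In particular $[S_{t,s}w]_1\le C[w]_1$.

{\rm(ii)} $[S_{t,s}w]_2\le C\big([w]_2+[w]_1\int_t^s\|\pa_{\theta\theta}b(r)\|\,dr\big)$.

{\rm(iii)} If $s=t+h$, then $\|\hat J(t)\|\le C$ and
\[
\big\|\pa_xS_{t,s}w-\hat J(t)\,S_{t,s}\pa_\theta w\big\|\le C\e^{1/3}[w]_2 .
\]
\end{lem}

\begin{proof}
Put $W(r):=S_{r,s}w$. Differentiating \eqref{kolm} in $\theta$, we get
\begin{equation}\label{duh}
\pa_\theta W(t)=S_{t,s}\pa_\theta w-\int_t^sS_{t,r}\big[(\pa_\theta b)^\top\pa_xW(r)\big]dr .
\end{equation}

(i) Let $\ell(t):=\sup_{t\le r\le s}\|\pa_\theta W(r)\|$. By \eqref{duh} and Lemma \ref{lem:mix},
\[
\ell(t)\le\|\pa_\theta w\|+C_0c_0^{-1}K_1\tau\|\pa_xw\|+C_0K_1\int_t^s\ell(r)\,dr .
\]
Gr\"onwall's inequality gives the first bound, after enlarging $C_0$. Lemma \ref{lem:mix} then gives the second.

(ii) By \eqref{duh}, Lemma \ref{lem:mix} applies to each component of $\pa_\theta W$, with a source bounded by $C[w]_1$. Hence
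\[
\|\pa_x\pa_\theta W(t)\|\le C\Big(\sup_{t\le r\le s}\|\pa_{\theta\theta}W(r)\|+[w]_2\Big).
\]
Differentiating \eqref{kolm} twice in $\theta$, we also have
\[
\|\pa_{\theta\theta}W(t)\|\le C[w]_2+C\int_t^s\big(\|\pa_x\pa_\theta W(r)\|+[w]_1\|\pa_{\theta\theta}b(r)\|\big)dr .
\]
We conclude by Gr\"onwall's inequality.

(iii) The bound on $\hat J$ is (i) applied to the components of $x+\theta$. Fix $(x_0,\theta_0)$, and put
\[
\phi(z):=w(0,z),\qquad z_0:=x_0+\theta_0,\qquad q:=\nabla\phi(z_0).
\]
Write $w=w_1+w_2+w_3$, where
\[
w_1:=w-\phi(x+\theta),\qquad w_3:=\phi(z_0)+q\cdot(x+\theta-z_0),\qquad w_2:=\phi(x+\theta)-w_3 .
\]
By definition, $\pa_xS_{t,s}w_3=\hat J(t)q$.

By \eqref{osc}, $\|\pa_\theta w_1\|\le\osc\pa_\theta w\le C\e[w]_2$. Also $\|\pa_xw_1\|\le[w]_1$. Since $\tau\le\e$ and $h/\tau=\e^{-1/3}$, part (i) gives $\|\pa_xS_{t,s}w_1\|\le C\e[w]_2$.

Next, $|w_2(x,\theta_0)|\le C[w]_2|x-x_0|^2$. By (d), $|S_{r,s}w_2(x,\theta_0)|\le C\e^{4/3}[w]_2$ for $t\le r\le t+\tau$ and $|x-x_0|\le\e$. Thus (a) gives $|\pa_xS_{t,s}w_2(x_0,\theta_0)|\le C\e^{1/3}[w]_2$.

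Finally, \eqref{osc} and (d) give $|S_{t,s}\pa_\theta w(x_0,\theta_0)-q|\le C\e^{2/3}[w]_2$. These four facts prove the claim.
\end{proof}

The field $\hat J$ anticipates the common noise by the time $h$. In the mean square sense, it can be replaced by the adapted field $J$.

\begin{lem}\label{lem:adapt}
Assume that $\|\pa_\theta b\|+\|\pa_{\theta\theta}b\|\le K_2$ on $[t_1,T]$. Let $s\in[t_1,T]$, and let $w$ be covariant and $\cF^0_s$-measurable, with $w(0,0)$ and $[w]_2$ square integrable. Put $\psi(t):=\E_t[S_{t,s}w]$. Then every adapted solution $X$ of \eqref{sde} on $[t_1,s]$ satisfies
\[
\E_{t_1}\int_{t_1}^s|\pa_x\psi-J\pa_\theta\psi|^2(t,X_t,\theta)\,dt\le C\e^{2/3}\,\E_{t_1}\big[[w]_2^2\big],
\]
where $C$ depends only on $d$, $T$, $K_0$ and $K_2$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:path}, $[\psi(t)]_2\le C\E_t[w]_2$. Hence the times $t\ge s-h$ contribute at most $Ch\,\E_{t_1}[[w]_2^2]$.

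Let $t\le s-h$, and put $Y_t:=\pa_\theta\psi(t,X_t,\theta)$. Since $S_{t,t+h}$ is $\cF^0_{t+h}$-measurable, $\psi(t)=\E_t[S_{t,t+h}\psi(t+h)]$. Lemma \ref{lem:path}(iii) and the Markov property for frozen $\omega^0$ give
\[
\big|\pa_x\psi(t,X_t,\theta)-\E_t[\hat J(t,X_t,\theta)Y_{t+h}]\big|\le C\e^{1/3}\E_t[w]_2 .
\]
As $Y_t$ and $X_t$ are $\cF_t$-measurable, we deduce that
\begin{equation}\label{incr}
|\pa_x\psi-J\pa_\theta\psi|(t,X_t,\theta)\le C\,\E_t|Y_{t+h}-Y_t|+C\e^{1/3}\E_t[w]_2 .
\end{equation}
By \eqref{duh} and the tower property,
\[
Y_t=\E_t\Big[\pa_\theta w(X_s,\theta)-\int_t^s\gamma_r\,dr\Big],\qquad\gamma_r:=\big((\pa_\theta b)^\top\pa_x\psi\big)(r,X_r,\theta).
\]
Here $|\gamma_r|\le C\E_r[w]_2$. Thus $Y_t=m_t+\int_{t_1}^t\gamma_r\,dr$, where $m$ is a martingale with $\E_{t_1}|m_s|^2\le C\E_{t_1}[[w]_2^2]$. Orthogonality of its increments gives
\[
\int_{t_1}^{s-h}\E_{t_1}|m_{t+h}-m_t|^2dt=\int_{t_1}^{s-h}\E_{t_1}\big[|m_{t+h}|^2-|m_t|^2\big]dt\le h\,\E_{t_1}|m_s|^2 .
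\]
We square and integrate \eqref{incr}, and recall that $h\le\e^{2/3}$.
\end{proof}

\section{The large scale convexity of the value}\label{sec:conv}

Let Assumptions \ref{ass:reg} and \ref{ass:mon} hold. Fix a flow $(\mu_t)_{t_0\le t\le T}$ as in Proposition \ref{prop:known}(i). We translate the large scale data by $\theta$, keeping the flow and the periodic data fixed:
\begin{align*}
\cH(t,x,\theta,p)&:=\kappa^2\big[H_0(x'/\e,p'/\kappa)-F_0(x'/\e,\mu^\e_t)\big]+H_1(x+\theta,\mu_t,p''),\\
\cG(x,\theta)&:=\sigma^2G_0(x'/\e,\mu^\e_T)+G_1(x+\theta,\mu_T).
\end{align*}
Let $U(t,x,\theta)$ be the random field given by Proposition \ref{prop:known}(i) for these data.

For fixed $\e$ and $\sigma$, the field $U$ is smooth in $(x,\theta)$, and each derivative is bounded by a deterministic constant. Indeed, $\pa_xU$ is bounded, so $\cH$ may be truncated in $p$. After the change of variables $x\mapsto x-\beta B^0_t$ (as in \cite{CDLL}), the BSDE reads
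\[
U(t)=\E_t\Big[e^{\sigma^2(T-t)\Delta/2}\cG-\int_t^Te^{\sigma^2(s-t)\Delta/2}\cH(s,\cdot,\pa_xU(s))\,ds\Big].
\]
One differentiates this formula inductively, placing one $x$-derivative on the heat kernel. At each stage the highest derivative enters linearly, with an integrable factor $(s-t)^{-1/2}$.

By uniqueness, $U$ is covariant and depends on $(x'',\theta'')$ only through $x''+\theta''$. We define
\[
b:=\cH_p(t,x,\theta,\pa_xU),\qquad P:=\pa_\theta U,\qquad A:=\pa_{\theta\theta}U,\qquad M_{ij}:=\pa_{x_i}\pa_{\theta_j}U .
\]
From now on the derivatives of $\cH$ are evaluated at $p=\pa_xU$. We have
\begin{equation}\label{Pb}
\pa_{x''}U=P'',\qquad\pa_\theta b=\cH_{p\theta}+\cH_{pp}M .
\end{equation}
We use this drift $b$ in Section \ref{sec:lin}, and we set
\[
R:=M-JA .
\]
Differentiate the BSDE and apply Girsanov's theorem to $B$. Along any solution of \eqref{sde}, and up to martingales, we obtain
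\begin{equation}\label{dyn}
\begin{gathered}
dU=(\cH-b\cdot\pa_xU)\,dt,\qquad d(\pa_xU)=\cH_x\,dt,\qquad dP=\cH_\theta\,dt,\\
dA=\big(\cH_{\theta\theta}+M^\top\cH_{p\theta}+\cH_{p\theta}^\top M+M^\top\cH_{pp}M\big)dt .
\end{gathered}
\end{equation}
Consequently, if $n$ is adapted and square integrable and $\dot\eta=-J^\top n$, then, up to a martingale,
\begin{equation}\label{Aeta}
d\la A\eta,\eta\ra=\Big[\la\cH_{\theta\theta}\eta,\eta\ra-\la\cH_{pp}M\eta,M\eta\ra-2\la M\eta,n-\pa_\theta b\,\eta\ra+2\la R\eta,n\ra\Big]dt .
\end{equation}

\begin{lem}\label{lem:lip}
There are universal constants $C$ and $K_0$ such that $|P|\le C$, $|\pa_xU|\le C\kappa$ and $|b|\le K_0\kappa$.
\end{lem}

\begin{proof}
By \eqref{Pb}, $|\cH_\theta|\le L(1+|P|)$. So \eqref{dyn} and Gr\"onwall's inequality give $|P|\le C$. In particular $|\pa_{x''}U|\le C$.

Let $\Lambda:=1+\kappa^{-1}\operatorname{ess\,sup}|\pa_xU|$, which is finite. Move from $x$ to within $\sqrt d\,\e$ of $\bar x$ by an element of $\e\Z^d$. Covariance and the bound on $P$ then give
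\begin{equation}\label{coarse}
|U(t,x,\theta)-U(t,\bar x,\theta)|\le C\big(\e\kappa\Lambda+|x-\bar x|\big).
\end{equation}
Put $f(t,x):=H_1(x+\theta,\mu_t,0)$, which is Lipschitz in $x$. For $|p''|\le C$, Assumption \ref{ass:reg} and \eqref{scales} give
\begin{gather*}
-\cH\le C\kappa^2-f,\qquad p\cdot\cH_p-\cH\ge c|p|^2-C\kappa^2-f,\\
|\cH_p|\le C(\kappa+|p|),\qquad|\cH_x|\le C\tau^{-1}(\kappa+|p|).
\end{gather*}
Let $X=X^{t,x,\theta}$ and $Z_s:=\pa_xU(s,X_s,\theta)$. By \eqref{dyn} and Gr\"onwall's inequality,
\begin{equation}\label{Zt}
|Z_t|\le C(\kappa+\E_t|Z_s|)\qquad\text{for }t\le s\le(t+\tau)\wedge T .
\end{equation}
If $t+\tau>T$, we take $s=T$ and get $|Z_t|\le C\kappa$.

Otherwise, put $Q:=\tau^{-1}\E_t\int_t^{t+\tau}|Z_s|^2ds$. We represent $U(t,x,\theta)$ once along $X$ and once along the driftless process $X^\circ$:
\begin{align*}
U(t,x,\theta)&\ge\E_t\Big[U(t+\tau,X_{t+\tau},\theta)-\int_t^{t+\tau}f(s,X_s)\,ds\Big]+c\tau Q-C\kappa^2\tau,\\
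U(t,x,\theta)&\le\E_t\Big[U(t+\tau,X^\circ_{t+\tau},\theta)-\int_t^{t+\tau}f(s,X^\circ_s)\,ds\Big]+C\kappa^2\tau .
\end{align*}
On this interval $\E_t|X_s-X^\circ_s|\le C\tau(\kappa+Q^{1/2})$. Also $\e\kappa=\kappa^2\tau$. Subtracting and using \eqref{coarse}, we find $Q\le C(\kappa^2\Lambda+Q^{1/2})$, and so $Q\le C\kappa^2\Lambda$. Averaging \eqref{Zt} over $s$ gives $|Z_t|\le C\kappa\Lambda^{1/2}$.

In both cases we have shown that $\Lambda\le C\Lambda^{1/2}$. Hence $\Lambda\le C$, and the bound on $b$ follows.
\end{proof}

Thus $\cH_{pp}$, $\cH_{pp}^{-1}$, $\cH_{p\theta}$ and $\cH_{\theta\theta}$ are bounded by universal constants. So are the third derivatives of $\cH$ in $(\theta,p)$.

\begin{prop}\label{prop:conv}
There are universal constants $\e_1,C>0$ such that, for $\e\le\e_1$ and $t\in[t_0,T]$, almost surely
\begin{equation}\label{conv1}
[P(t)]_2+\|\pa_\theta b(t)\|+\|\pa_{\theta\theta}b(t)\|+\|J(t)\|\le C,\qquad-C\e^{1/3}I\le A\le CI .
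\end{equation}
Moreover, along every adapted solution of \eqref{sde},
\begin{equation}\label{conv2}
\E_t\int_t^T|R(s,X_s,\theta)|^2ds\le C\e^{2/3}.
\end{equation}
\end{prop}

\begin{proof}
In this proof all norms include the essential supremum over $\omega^0$. By Young's inequality, the drift of $A$ in \eqref{dyn} is bounded below by $-CI$. Hence $A\le C_1I$ for a universal $C_1\ge1+\|\pa_{xx}G_1\|$. With $C_0\ge1$ as in Lemma \ref{lem:path}, set
\[
K:=(1+3C_0)C_1+1,\qquad m(t):=\sup_{t\le s\le T}[P(s)]_1 .
\]
Then $m(T)\le K$. Moreover $m$ is continuous. Indeed, it is non-increasing, and $m(t)\le m(t')+C_{\e,\sigma}(t'-t)$ for $t\le t'$, because $A$ and $M$ have bounded drifts along \eqref{sde}.

It therefore suffices to assume that $m(t_1)\le2K$, and to prove \eqref{conv1}, \eqref{conv2} and $m\le K$ on $[t_1,T]$, for $\e$ below a universal threshold. The constants $C$ below may depend on $K$. By \eqref{dyn}, for $t\le s$,
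\begin{equation}\label{Prep}
P(t)=\E_t\Big[S_{t,s}P(s)-\int_t^sS_{t,r}\cH_\theta(r)\,dr\Big],\qquad\cH_\theta(r)=\pa_xH_1\big(x+\theta,\mu_r,P''(r)\big).
\end{equation}

\emph{Step 1. Higher derivatives.} On $[t_1,T]$ the chain rule gives
\[
\|\pa_\theta b\|+[\cH_\theta]_1\le C,\qquad\|\pa_{\theta\theta}b\|+[\cH_\theta]_2\le C(1+[P]_2).
\]
By \eqref{Prep} with $s=T$ and Lemma \ref{lem:path}(ii), $[P(t)]_2\le C(1+\int_t^T[P(r)]_2\,dr)$. Gr\"onwall's inequality and Lemma \ref{lem:path}(iii) give the first part of \eqref{conv1}.

The $j$-th column of $R$ is $\pa_xP_j-J\pa_\theta P_j$. We apply Lemma \ref{lem:adapt} to each term of \eqref{Prep}, with $s=T$. Minkowski's inequality then gives \eqref{conv2}.

\emph{Step 2. Convexity.} Along $X^{t,x,\theta}$, let $\dot\eta=-J^\top n$ with $n:=\pa_\theta b\,\eta$, where $\eta_t$ is a given unit vector. Both $\eta$ and $n$ are bounded by $C$. Since $\cH_{\theta\theta}\le0$, the drift in \eqref{Aeta} is at most $C|R|$. Since $A(T)=\pa_{xx}G_1\ge0$, we obtain from \eqref{conv2}
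\[
\la A(t,x,\theta)\eta_t,\eta_t\ra\ge-C\,\E_t\int_t^T|R|\,ds\ge-C\e^{1/3}.
\]
This completes \eqref{conv1}. For small $\e$ it also gives $\|A\|\le C_1$ on $[t_1,T]$.

\emph{Step 3. Closing the estimate.} Use \eqref{Prep} with $s:=(t+h)\wedge T$, together with Lemma \ref{lem:path}(i). This gives
\[
\|M(t)\|\le C_0\Big(e^{Ch}(C_1+C\tau)+e^{-c_0(s-t)/\tau}\|M(s)\|\Big)+Ch .
\]
If $s=T$, then $\|M(s)\|\le C_1$. Otherwise $e^{-c_0(s-t)/\tau}\|M(s)\|\le2Ke^{-c_0\e^{-1/3}}$. In both cases $\|M(t)\|\le3C_0C_1+1$ for small $\e$. Together with Step 2, this shows that $m(t_1)\le K$.
\end{proof}

\section{The semi-monotonicity of $V$}\label{sec:semi}

We now prove the central a priori estimate. Its constant does not depend on $\e$, although $\pa_{x\mu}G$ itself is in general of order $\kappa/\e$.

\begin{thm}\label{thm:semi}
Let Assumptions \ref{ass:reg} and \ref{ass:mon} hold. There are universal constants $\e_0,\lambda>0$ with the following property. If $\e\le\e_0$, $\sigma^2\ge\e$ and $\beta\ge0$, then every regular solution of \eqref{master} on an interval $[t_0,T]\subset[0,T]$ satisfies \eqref{semi} for all $t\in[t_0,T]$.
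\end{thm}

\begin{proof}
Let $\e\le\e_1$. By restricting $V$ to a smaller interval, we may take $t=t_0$. We use the processes in \eqref{flow}, and must show that $I(t_0)\ge-\lambda(\E|\zeta|)^2$.

Construct $U$ from the flow $(\mu_t)$ of \eqref{flow}. It\^o's formula and uniqueness for the BSDE give $U(t,x,0)=V(t,x,\mu_t)$. Hence $X$ solves \eqref{sde} with $\theta=0$. From now on all fields are evaluated at $(t,X_t,0)$. Then $\cH_{pp}=H_{pp}$ and
\[
\tfrac d{dt}\delta X=-\pa_xb\,\delta X-H_{pp}\Up-\Gamma .
\]
Only $H_1$ contributes to $H_{p\mu}$, so the first $k$ components of $\Gamma$ vanish. Also, $H_{pp}$ is block diagonal.

We define the \emph{effective displacement} $\eta$ by the linear equation
\begin{equation}\label{eta}
\dot\eta=-J^\top n,\qquad n:=\pa_\theta b\,\eta+H_{pp}\Up+\Gamma,\qquad\eta_{t_0}=0 .
\end{equation}
We also set
\[
N:=\Up+M\eta+\tfrac12H_{pp}^{-1}\Gamma,\qquad D:=\E\int_{t_0}^T|n_t|^2dt<\infty,\qquad e:=\E|\zeta|+\e^{1/3}D^{1/2}.
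\]
Since $J$ is bounded,
\begin{equation}\label{etan}
|\eta_t|^2\le C\int_{t_0}^t|n_r|^2dr .
\end{equation}

\emph{Step 1. Comparison of $\delta X$ and $\eta$.} For $s\in[t_0,T]$, let
\[
r_s:=\sup\Big\{\big|\E^1\big[\pa_xw(X_s,0)\cdot\delta X_s-\pa_\theta w(X_s,0)\cdot\eta_s\big]\big|:\ w\text{ covariant},\ [w]_2\le1\Big\}.
\]
The supremum may be restricted to a countable family $(w_j)$ which is dense for the locally uniform convergence of gradients. So $r_s$ is $\cF^0_s$-measurable. We claim that
\begin{equation}\label{rs}
\E[r_s^2]\le Ce^2 .
\end{equation}

Let $w$ be covariant and $\Psi(t):=S_{t,s}w$. Freeze $\omega^0$, and differentiate \eqref{kolm} in $x$ and in $\theta$. Along $X$, up to martingales in $\omega^1$,
\[
d(\pa_x\Psi)=(\pa_xb)^\top\pa_x\Psi\,dt,\qquad d(\pa_\theta\Psi)=(\pa_\theta b)^\top\pa_x\Psi\,dt .
\]
By the equations for $\delta X$ and $\eta$, the process $\pa_x\Psi\cdot\delta X-\pa_\theta\Psi\cdot\eta$ therefore has the drift $-(\pa_x\Psi-J\pa_\theta\Psi)\cdot n$. Hence
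\begin{equation}\label{dual}
\E^1\big[\pa_xw\cdot\delta X_s-\pa_\theta w\cdot\eta_s\big]=\E^1\big[\pa_x\Psi(t_0,\xi,0)\cdot\zeta\big]-\E^1\int_{t_0}^s(\pa_x\Psi-J\pa_\theta\Psi)\cdot n\,dt .
\end{equation}

Fix $m\ge1$ and a bounded $\cF^0_s$-measurable $\chi\ge0$. Let $r^m_s$ be the maximum over $w_1,\dots,w_m$ in the definition of $r_s$. We use \eqref{dual} with $w=\pm\chi w_j$, where the sign and the index $j\le m$ are chosen $\cF^0_s$-measurably so that the left side equals $\chi r^m_s$. Then we take expectations.

By Lemma \ref{lem:path}(i), the first term on the right is at most $C\,\E[\chi]\,\E|\zeta|$. In the second term $X_t$, $J$ and $n_t$ are $\cF_t$-measurable, so $\Psi(t)$ may be replaced by $\psi(t)=\E_t\Psi(t)$. Lemma \ref{lem:adapt} bounds this term by $C\e^{1/3}(\E\chi^2)^{1/2}D^{1/2}$. Thus $\E[\chi r^m_s]\le Ce\,(\E\chi^2)^{1/2}$, and \eqref{rs} follows by duality and monotone convergence.

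Put $a_s:=\E^1|\eta_s|+r_s$. By \eqref{etan} and \eqref{rs},
\begin{equation}\label{ar}
\E[a_sr_s]\le Ce\,(e+D^{1/2}).
\end{equation}

\emph{Step 2. Replacing $\delta X$ by $\eta$ in the large scale terms.} Let $\Phi$ be $H_1$, or one of its derivatives of order at most two in $(x,p'')$. For bounded $p''$, the field $\tilde x\mapsto\pa_\mu\Phi(x,\mu_s,\tilde x,p'')$ equals $\nabla\phi$ for some $\phi$ with $\|\nabla\phi\|+\|\nabla^2\phi\|\le C$. The covariant function $(\tilde x,\theta)\mapsto\phi(\tilde x+\theta)$ is a multiple of a competitor in the definition of $r_s$. Therefore, uniformly in $x$ and bounded $p''$,
\begin{equation}\label{repl}
\big|\tE[\pa_\mu\Phi\cdot(\delta\tilde X_s-\tilde\eta_s)]\big|\le Cr_s,\qquad\big|\tE[\pa_\mu\Phi\cdot\delta\tilde X_s]\big|\le Ca_s .
\end{equation}
In particular, $\bar\Gamma_s:=\tE[H_{p\mu}\tilde\eta_s]$ satisfies
\begin{equation}\label{Gam}
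|\Gamma_s-\bar\Gamma_s|\le Cr_s,\qquad|\Gamma_s|+|\bar\Gamma_s|\le Ca_s .
\end{equation}

Now consider the covariant function
\[
g(x,\theta):=\tE\big[\pa_\mu H_1\big(x+\theta,\mu_s,\tilde X_s,P''(s,x,\theta)\big)\cdot\delta\tilde X_s\big].
\]
By \eqref{repl} and \eqref{conv1}, $[g]_2\le Ca_s$. Since $P''=\pa_{x''}U$, we have at $(X_s,0)$
\begin{align*}
\pa_xg\cdot\delta X&=\la\tE[\pa_{x\mu}H_1\,\delta\tilde X],\delta X\ra+\la\Gamma,\pa_{xx}V\delta X\ra,\\
\pa_\theta g\cdot\eta&=\la\tE[\pa_{x\mu}H_1\,\delta\tilde X],\eta\ra+\la\Gamma,M\eta\ra .
\end{align*}
By the definition of $r_s$, the $\E^1$-expectations of these two expressions differ by at most $Ca_sr_s$. By \eqref{repl}, replacing $\delta\tilde X$ by $\tilde\eta$ in the first term of the second line costs another $Ca_sr_s$.

The contribution of $F_0$ to the last term of \eqref{Idot} is non-positive. This follows from its Lasry--Lions monotonicity, applied for frozen $\omega^0$. Hence
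\begin{equation}\label{Idot2}
\dot I(s)\le\E\Big[-\la H_{pp}\Up,\Up\ra-\la\Gamma,\Up-M\eta\ra+\la\tE[\pa_{x\mu}H_1\,\tilde\eta],\eta\ra\Big]+C\,\E[a_sr_s].
\end{equation}
At time $T$ we argue in the same way with $G_1$ in place of $H_1$. Since $G_0$ is Lasry--Lions monotone and $G_1$ is displacement monotone,
\begin{equation}\label{term}
\begin{aligned}
I(T)+\E\la A\eta_T,\eta_T\ra&\ge\E\big\la\tE[\pa_{x\mu}G_1\,\tilde\eta_T]+\pa_{xx}G_1\,\eta_T,\eta_T\big\ra-C\,\E[a_Tr_T]\\
&\ge-C\,\E[a_Tr_T].
\end{aligned}
\end{equation}

\emph{Step 3. The dissipation inequality.} By \eqref{Aeta} and \eqref{eta},
\[
\frac d{ds}\E\la A\eta,\eta\ra=\E\Big[\la\pa_{xx}H_1\,\eta,\eta\ra-\la H_{pp}M\eta,M\eta\ra-2\la M\eta,H_{pp}\Up+\Gamma\ra+2\la R\eta,n\ra\Big].
\]
We add this to \eqref{Idot2}. The terms containing $\Up$ or $M\eta$ combine into
\[
-\la H_{pp}(\Up+M\eta),\Up+M\eta\ra-\la\Gamma,\Up+M\eta\ra=-\la H_{pp}N,N\ra+\tfrac14\big|H_{pp}^{-1/2}\Gamma\big|^2 .
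\]
By \eqref{Gam}, we may replace $\Gamma$ by $\bar\Gamma$ in the last term, at the cost $Ca_sr_s$. The terms involving $H_1$ then form exactly the left side of \eqref{dispH}. It is taken for frozen $\omega^0$, at $(X_s,\eta_s)$, with $\varphi=\pa_{x''}V(s,\cdot,\mu_s)$. So these terms are non-positive, and
\begin{equation}\label{diss}
\frac d{ds}\Big(I(s)+\E\la A\eta,\eta\ra\Big)\le-c\,\E|N_s|^2+2\,\E\la R\eta,n\ra+C\,\E[a_sr_s].
\end{equation}

\emph{Step 4. Absorbing the errors.} By \eqref{etan}, Fubini's theorem and \eqref{conv2},
\[
\E\int_{t_0}^T|R\eta|^2ds\le C\,\E\int_{t_0}^T|n_t|^2\,\E_t\Big[\int_t^T|R|^2ds\Big]dt\le C\e^{2/3}D .
\]
We integrate \eqref{diss}, and use $\eta_{t_0}=0$, \eqref{term} and \eqref{ar}. This gives
\begin{equation}\label{almost}
I(t_0)\ge c\,\E\int_{t_0}^T|N_s|^2ds-C\e^{1/3}D-Ce\,(e+D^{1/2}).
\end{equation}
By \eqref{Pb}, $n=\cH_{p\theta}\eta+\frac12\Gamma+H_{pp}N$. Hence \eqref{Gam}, \eqref{etan} and \eqref{rs} imply
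\[
\E|n_s|^2\le C\Big(\int_{t_0}^s\E|n_t|^2dt+e^2+\E|N_s|^2\Big).
\]
By Gr\"onwall's inequality, $D\le C(e^2+\E\int_{t_0}^T|N_s|^2ds)$. We insert this in \eqref{almost}, recall the definition of $e$, and use Young's inequality. For universal $c',C'>0$ we obtain
\[
I(t_0)\ge(c'-C'\e^{1/3})D-C'(\E|\zeta|)^2 .
\]
The theorem follows with $\lambda:=C'$ and $\e_0:=\min\{\e_1,(c'/C')^3\}$.
\end{proof}

\section{The global well-posedness}\label{sec:global}

\begin{thm}\label{thm:main}
Let $T>0$, and let $H$ and $G$ be given by \eqref{data}, under Assumptions \ref{ass:reg} and \ref{ass:mon}. There are $\e_0,\lambda,C>0$, depending only on $d$, $T$, $H_0$, $F_0$, $G_0$, $H_1$ and $G_1$, such that the following hold whenever
\[
0<\e\le\e_0,\qquad\sigma^2\ge\e,\qquad\beta\ge0 .
\]

{\rm(i)} The master equation \eqref{master} has a unique classical solution $V$ on $[0,T]$ with bounded $\pa_xV$, $\pa_{xx}V$, $\pa_\mu V$ and $\pa_{x\mu}V$. The mean field game system has a unique solution for every initial time and every initial law in $\cP_2(\R^d)$.

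{\rm(ii)} For all $t\in[0,T]$, the solution satisfies the semi-monotonicity estimate \eqref{semi}. Moreover, for all $(t,x,\mu)$ and all $z\in\e\Z^k\times\R^{d-k}$,
\[
-C\e^{1/3}|z|^2\le V(t,x+z,\mu)+V(t,x-z,\mu)-2V(t,x,\mu)\le C|z|^2 .
\]
\end{thm}

\begin{proof}
Let $\e_0$ and $\lambda$ be as in Theorem \ref{thm:semi}, and fix $\e$, $\sigma$ and $\beta$.

\emph{Step 1. Existence.} Let $V$ be a regular solution on some interval $[t_0,T]\subset[0,T]$. Proposition \ref{prop:known}(i) bounds $\pa_xV$ and $\pa_{xx}V$ independently of $t_0$. By Theorem \ref{thm:semi} and Proposition \ref{prop:known}(iii), $V$ and $\pa_xV$ are $W_1$-Lipschitz in $\mu$, and hence $W_2$-Lipschitz, with a constant independent of $t_0$.

Therefore Proposition \ref{prop:known}(iv) applies to every terminal condition $V(t,\cdot,\cdot)$, $t\in[t_0,T]$, with one $\delta>0$ which does not depend on $t_0$. We restart at time $(t_0+\delta/2)\wedge T$ and use local uniqueness on the overlap. This extends $V$ to a regular solution on $[(t_0-\delta/2)\vee0,T]$. Beginning with the local solution near $T$, we reach time $0$ in finitely many steps.

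\emph{Step 2. Uniqueness.} Given two solutions with the stated bounds, choose $\delta$ in Proposition \ref{prop:known}(iv) according to the larger bounds. Local uniqueness, applied backward in time, shows that they coincide. The mean field game system is solved by decoupling it with $V$, and the same backward induction gives its uniqueness. These are Steps 2 and 3 in the proof of \cite[Theorem 6.3]{GMMZ}, which use no monotonicity.

\emph{Step 3. The estimates.} The bound \eqref{semi} is Theorem \ref{thm:semi}. Finally, construct $U$ from the equilibrium flow starting at $(t,\mu)$. For $z\in\e\Z^k\times\R^{d-k}$ we have
\[
V(t,x\pm z,\mu)=U(t,x\pm z,0)=U(t,x,\pm z).
\]
The bounds on $A=\pa_{\theta\theta}U$ in \eqref{conv1} complete the proof.
\end{proof}

\end{document}
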